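\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Uniqueness and a sharp bang-bang threshold in the optimal design of large damping for weakly degenerate wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the exponential decay rate of a weakly degenerate or classical wave equation, in a bounded Lipschitz domain of any dimension, over damping potentials $0\le H\le V\le K$ with mean $\beta$. We solve this problem when $K$ is large and $\beta/K$ is bounded away from zero. The optimal potential is unique, and it is bang-bang if and only if $H$ is at least a critical value $H_c$ of order $1/K$. For $H<H_c$ it takes two values, $K$ and the optimal decay rate itself. This answers a question of Gu, Yang, Sun and Zhou, who proved existence for $H>0$. We deduce that, for a large damping constant, there is no optimal damping region of prescribed volume. Under explicit lower bounds on the damping, uniqueness and the bang-bang property also hold for strongly degenerate equations in every bounded domain.

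\medskip
\noindent\textbf{Keywords:} Degenerate wave equation; Optimal damping; Decay rate; Overdamping; Bang-bang property

\medskip
\noindent\textbf{AMS subject classifications (2020):} 35L80, 35P15, 49Q10, 93D23.
\end{abstract}

\section{Introduction}

We study the choice of the potential $V$ in the damped wave equation
\begin{equation}\label{eq}
\begin{cases}
\partial_{tt}\varphi-\Div(A\nabla\varphi)+V(x)\partial_t\varphi=0,&\mbox{in }\Om\times(0,+\infty),\\
\varphi=0,&\mbox{on }\partial\Om\times(0,+\infty),\\
\varphi(0)=\varphi^0,\quad\partial_t\varphi(0)=\varphi^1,&\mbox{in }\Om.
\end{cases}
\end{equation}
The set $\Om\subset\{x=(x',x_N)\in\R^N\colon x_N>0\}$, $N\ge1$, is bounded, open and connected, and its boundary may meet $\{x_N=0\}$. The coefficients are
\[
A=\operatorname{diag}(1,\dots,1,w),\qquad w=x_N^\alpha,\qquad 0\le\alpha<2.
\]
The degeneracy is weak for $0<\alpha<1$ and strong for $1\le\alpha<2$, while $\alpha=0$ gives the classical wave equation. The boundary condition means that $\varphi(t)$ lies in the space $H_0^1(\Om;w)$ of Section~\ref{S2}. For bounded $V\ge0$, the state $\Phi=(\varphi,\partial_t\varphi)$ evolves by a contraction semigroup $S_V(t)$ on $\cH=H_0^1(\Om;w)\times L^2(\Om)$.

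For $0\le H<\beta<K$, the admissible potentials form the set
\[
\cS=\cS(H,K;\beta)=\Big\{V\in L^\infty(\Om)\colon H\le V\le K\mbox{ a.e.},\ \int_\Om V\dd x=\beta|\Om|\Big\}.
\]
We call $V\in\cS$ \emph{bang-bang} if $V\in\{H,K\}$ a.e. Fix $C_0>1$. The decay rate with prefactor $C_0$ and the asymptotic decay rate are
\begin{align*}
\omega(V)&=\sup\big\{\omega\ge0\colon\|S_V(t)\|\le C_0e^{-\omega t}\mbox{ for all }t\ge0\big\},\\
\omega_0(V)&=-\lim_{t\to+\infty}t^{-1}\log\|S_V(t)\|,
\end{align*}
where the norm is that of $\mathcal L(\cH)$. Our aim is to identify the solutions of
\begin{equation}\label{prob}
\sup_{V\in\cS}\omega(V)\qquad\mbox{and}\qquad\sup_{V\in\cS}\omega_0(V).
\end{equation}

The closest earlier work is that of Gu, Yang, Sun and Zhou \cite{GYSZ}. For $0<\alpha<1$, $H>0$ and a $C^2$ domain, they prove by compactness that $\omega$ has a maximizer \cite[Theorem 3.7]{GYSZ}. Their argument gives neither its uniqueness nor its shape, and it does not cover $\omega_0$ (see Remark~\ref{Rrates}). For an auxiliary finite-time problem they state a bang-bang characterization under an attainability hypothesis \cite[Theorem 4.9]{GYSZ}. They ask in their conclusion whether this structure persists on the infinite horizon, and they propose the strongly degenerate case for further study.

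For the classical equation, the decay rate equals the spectral rate in one dimension when $V$ has bounded variation \cite{CZ}. In higher dimensions it also involves averages of $V$ along rays \cite{Lebeau}. Its optimization has been studied mainly for strings \cite{CC,CO,Freitas99}. For the choice of a damping region, H\'ebrard and Henrot \cite{HH} proved a nonexistence result for a string, with the rate replaced by its first-order approximation at small damping. M\"unch, Pedregal and Periago \cite{MPP} studied the relaxation of a finite-time criterion with fixed initial data. We know of no earlier identification of the solutions of \eqref{prob} for large damping, even when $\alpha=0$.

We solve both problems in \eqref{prob} when $0\le\alpha<1$, $\Om$ is Lipschitz, $\beta\ge\vartheta K$ for a fixed $\vartheta\in(0,1)$, and $K\ge K_0(\Om,\alpha,\vartheta,C_0)$. No condition is placed on $H\in[0,\beta)$, so every triple $(H,K;\beta)$ is covered after multiplication by a large constant. The two problems have the same value $\sigma^*$ and the same unique solution
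\begin{equation}\label{Vstar}
V^*=K\,\mathbf 1_{\{u<c\}}+\max\{H,\sigma^*\}\,\mathbf 1_{\{u\ge c\}}.
\end{equation}
Here $e^{-\sigma^*t}u(x)$ is a positive solution of the wave equation with potential $V^*$, and $c>0$. The potential $V^*$ is bang-bang exactly when $H\ge H_c$, where $H_c>0$ is the optimal rate for $H=0$. Thus, in every domain considered in \cite{GYSZ} and for such $K$ and $\beta$, the question raised there has a positive answer for $H\ge H_c$ and a negative answer for $0<H<H_c$.

The real eigenvalue $-\sigma(V)$ closest to zero bounds the decay rate from above. We describe it by the eigencurve method \cite{CZ,FK}. To maximize it we adapt classical arguments for extremal eigenvalues \cite{CM,Egnell,Henrot}, where ground states with a flat top already occur. The main difficulty is to prove that no solution decays more slowly than $e^{-\sigma(V)t}$, although $V$ may vanish on a large and irregular set. The usual passage from observability to stabilization \cite{Haraux} gives a rate of order $1/K$. This is also the order of $\sigma(V)$, so it does not settle the matter. Our main new tool is an observability estimate in which sources located in the damping region carry an arbitrarily small constant (Lemma~\ref{Lobs}).

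There are three main results. Theorem~\ref{Tmain} gives uniqueness and formula \eqref{Vstar}, and also treats all $\alpha<2$ and all bounded domains under explicit lower bounds on the damping. Theorem~\ref{Tthreshold} locates the bang-bang threshold, and Theorem~\ref{Tsets} decides when an optimal damping region exists in the regime described above. Section~\ref{S2} introduces $\sigma(V)$ and a Lyapunov functional. Section~\ref{S3} computes the decay rate for large damping and solves \eqref{prob}. Section~\ref{S4} describes the optimal potential and its relation to the finite-time problem.

\section{Preliminaries}\label{S2}

This section fixes the functional setting and collects the elementary bounds on the decay rate. Functions are real-valued except in Lemmas~\ref{Linterp} and~\ref{Lobs}. The norm and inner product of $L^2(\Om)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

\subsection{Energy spaces}

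Put $a(f)=\int_\Om A\nabla f\cdot\nabla\bar f\dd x$ and $\cA f=-\Div(A\nabla f)$. Let $H^1(\Om;w)$ be the space of $f\in H^1_{\rm loc}(\Om)$ with finite norm $(\|f\|^2+a(f))^{1/2}$, and let $H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ in it.

\begin{lemma}\label{Lcompact}
We have $\|f\|^2\le Ca(f)$ on $H_0^1(\Om;w)$, and this space embeds compactly in $L^2(\Om)$.
\end{lemma}

\begin{proof}
We use Hardy's inequality, as in \cite[Section 2.1]{GYSZ}. Fix $\nu\in(\max\{\alpha,1\},2)$. For $f\in C_0^\infty(\Om)$ we have $(\nu-1)\int x_N^{\nu-2}f^2=-2\int x_N^{\nu-1}f\,\partial_Nf$, and therefore
\[
\int_\Om x_N^{\nu-2}f^2\dd x\le\frac4{(\nu-1)^2}\int_\Om x_N^\nu|\partial_Nf|^2\dd x\le Ca(f).
\]
This proves the first claim and gives $\int_{\{x_N<\delta\}}f^2\le C\delta^{2-\nu}a(f)$. Multiplication by a smooth function of $x_N$ vanishing near $0$ maps $H_0^1(\Om;w)$ boundedly into $H_0^1(\Om)$. Compactness now follows from Rellich's theorem.
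\end{proof}

The operator $\cA$ has smooth coefficients in $\Om$ and is uniformly elliptic on compact subsets. We use the following standard facts; for the first three see \cite[Chapters 7 and 8]{GT}.
\begin{itemize}
\item[(F1)] If $f,\cA f\in L^2(\Om)$ and $\chi\in C_0^\infty(\Om)$, then $\|\chi f\|_{H^2}\le C_\chi(\|\cA f\|+\|f\|)$.
\item[(F2)] If $f\in H^1_{\rm loc}$, then $\nabla f=0$ a.e.\ on each level set of $f$. Hence, if $f\in H^2_{\rm loc}$, then $\cA f=0$ a.e.\ on each level set.
\item[(F3)] A weak solution $u\ge0$ of $\cA u=qu$ with $|q|\le B$ is continuous. On each compact $F\subset\Om$ it satisfies Harnack's inequality $\max_Fu\le C\min_Fu$, with $C=C(\Om,\alpha,F,B)$.
\item[(F4)] If $f\in H_0^1(\Om;w)$ and $0\le g\in H^1(\Om;w)$, then $(f-g)_+\in H_0^1(\Om;w)$.
\end{itemize}
To see (F4), approximate $f$ by $f_n\in C_0^\infty(\Om)$. The functions $(f_n-g)_+$ have compact support and converge weakly to $(f-g)_+$.

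\subsection{Spectrum}

Let $\lambda_1>0$ be the first eigenvalue of $\cA$ with form domain $H_0^1(\Om;w)$, and let $\phi_1>0$ be its normalized eigenfunction. For $s\ge0$ and $V\in L^\infty(\Om)$, set
\[
\ell_{s,V}(f)=a(f)-s\int_\Om Vf^2\dd x+s^2\|f\|^2,\qquad
\mu(s,V)=\min_{f\in H_0^1(\Om;w),\ \|f\|=1}\ell_{s,V}(f).
\]
The minimum is attained by Lemma~\ref{Lcompact}. If $f$ is a minimizer, so is $|f|$, and (F3) shows that $f$ has no zero. Hence there is exactly one positive normalized minimizer, which we call the \emph{ground state}.

\begin{lemma}\label{Lsigma}
Let $0\le V\le K$ and $\int_\Om V\phi_1^2\dd x\ge b>2\sqrt{\lambda_1}$. On $(0,\sqrt{\lambda_1})$, the function $\mu(\cdot,V)$ has exactly one zero $\sigma(V)$, where it changes sign from positive to negative. Moreover,
\begin{gather}
\lambda_1/K\le\sigma(V)\le2\lambda_1/b,\label{sigmabound}\\
\|S_V(t)\|\ge e^{-\sigma(V)t}\quad(t\ge0),\qquad\omega(V)\le\omega_0(V)\le\sigma(V).\label{upper}
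\end{gather}
On the set of these potentials, $\sigma$ is sequentially weak-star continuous.
\end{lemma}

\begin{proof}
If $\|f\|=1$, then $a(f)\ge\lambda_1$, so $s^{-1}\ell_{s,V}(f)=a(f)/s+s-\int Vf^2$ is strictly decreasing on $(0,\sqrt{\lambda_1})$. As the minimum is attained, the continuous function $s^{-1}\mu(s,V)$ is strictly decreasing there as well. Next,
\[
\lambda_1-sK+s^2\le\mu(s,V)\le\lambda_1-sb+s^2.
\]
The left side is positive at $s=\lambda_1/K$, and the right side is negative at $s=2\lambda_1/b<\sqrt{\lambda_1}$. This proves the first assertion and \eqref{sigmabound}. If $u$ is the ground state for $s=\sigma(V)$, then $e^{-\sigma(V)t}u$ solves the wave equation, which gives \eqref{upper}.

Let $V_n\to V$ weak-star and fix $s$. All the ground states lie in $\{f\colon\|f\|=1,\ a(f)\le\lambda_1+sK\}$, and the squares of these functions form a precompact subset of $L^1(\Om)$. Hence $\int(V_n-V)f^2\to0$ uniformly on this set, and $\mu(s,V_n)\to\mu(s,V)$. The sign change then gives $\sigma(V_n)\to\sigma(V)$.
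\end{proof}

\subsection{Semigroup and exponential decay}

The norm of $\cH$ is given by $\|\Phi\|_\cH^2=a(\varphi)+\|\partial_t\varphi\|^2$. The generator of $S_V$ is a bounded dissipative perturbation of a skew-adjoint operator. A solution with data in its domain is called strong. By density, it is enough to prove decay estimates for strong solutions.

Let $V$ be as in Lemma~\ref{Lsigma}, and write
\[
\sigma=\sigma(V),\qquad r=\sigma/\sqrt{\lambda_1}<1,\qquad\psi=e^{\sigma t}\varphi,\qquad\xi=\partial_t\psi.
\]
Then
\begin{equation}\label{psi}
\partial_{tt}\psi+(V-2\sigma)\partial_t\psi+(\cA-\sigma V+\sigma^2)\psi=0.
\end{equation}

\begin{proposition}\label{Plyap}
For every strong solution and every $T\ge0$,
\begin{equation}\label{lyap}
(1-2r)e^{2\sigma T}\|\Phi(T)\|_\cH^2\le(1+2r+2r^2)\|\Phi(0)\|_\cH^2+\int_0^T\!\!\int_\Om(6\sigma-2V)\xi^2\dd x\dd t.
\end{equation}
In particular, if $V\ge3\sigma$ a.e.\ and $r\le1/4$, then $\|S_V(t)\|\le(1+4r)e^{-\sigma t}$ for all $t\ge0$.
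\end{proposition}

\begin{proof}
Consider
\[
L(t)=\|\xi\|^2+\ell_{\sigma,V}(\psi)+2\sigma(\psi,\xi)+\sigma\int_\Om(V-2\sigma)\psi^2\dd x.
\]
Test \eqref{psi} with $2\xi+2\sigma\psi$. Since $\ell_{\sigma,V}\ge0$, we find
\[
L'(t)=\int_\Om(6\sigma-2V)\xi^2\dd x-2\sigma\ell_{\sigma,V}(\psi)\le\int_\Om(6\sigma-2V)\xi^2\dd x.
\]
The terms of $L$ containing $V$ cancel. Substituting $\xi=e^{\sigma t}(\partial_t\varphi+\sigma\varphi)$ gives
\[
e^{-2\sigma t}L(t)=\|\Phi\|_\cH^2+4\sigma(\varphi,\partial_t\varphi)+2\sigma^2\|\varphi\|^2.
\]
Because $\sigma^2\|\varphi\|^2\le r^2a(\varphi)$, the right side lies between $(1-2r)\|\Phi\|_\cH^2$ and $(1+2r+2r^2)\|\Phi\|_\cH^2$. This proves \eqref{lyap}. The last claim follows from $1+2r+2r^2\le(1-2r)(1+4r)^2$, valid for $0\le r\le1/4$.
\end{proof}

\begin{remark}\label{Rrates}
The equality $\omega=\omega_0$ stated in \cite[Lemma 4.1]{GYSZ} cannot hold for every $C_0>1$. Letting $C_0\downarrow1$ would give $\|S_V(t)\|\le e^{-\omega_0(V)t}$, with $\omega_0(V)>0$ when $H>0$. However, the energy of the solution with data $(\phi_1,0)$ has zero derivative at $t=0$. We therefore treat the two rates separately. Our proofs use no result of \cite{GYSZ}.
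\end{remark}

\section{Shape design}\label{S3}

We first remove the condition $V\ge3\sigma$ from Proposition~\ref{Plyap} for potentials that are large near $\partial\Om$. We then maximize $\sigma$ and show that its maximizer is such a potential.

The constant in the next inequality is independent of the weight. For this reason we shall need no regularity of the damping region.

\begin{lemma}\label{Linterp}
For every $\delta>0$ there is $C_\delta=C(N,\delta)$ such that, for all measurable $\rho\colon\R^N\to[0,1]$, all $k>0$ and all $f\in H^2(\R^N;\mathbb C)$,
\[
\int\rho|\nabla f|^2\dd x\le\delta^2\int\big(k^{-2}|D^2f|^2+k^2|f|^2\big)\dd x+C_\delta k^2\int\rho|f|^2\dd x.
\]
\end{lemma}

\begin{proof}
By scaling and summing over cubes of side $1/k$, it suffices to prove the inequality with $k=1$ and all integrals taken over the unit cube $Q$. If it fails, there are $f_n\in H^2(Q)$ and $0\le\rho_n\le1$ such that
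\[
\int_Q\big(|D^2f_n|^2+|f_n|^2\big)=1,\qquad\int_Q\rho_n|\nabla f_n|^2>\delta^2+n\int_Q\rho_n|f_n|^2.
\]
The sequence $f_n$ is bounded in $H^2(Q)$. Along a subsequence, $f_n\to f$ in $H^1(Q)$ and $\rho_n\to\rho\ge0$ weak-star. Thus $\int_Q\rho|f|^2=0$ and $\int_Q\rho|\nabla f|^2\ge\delta^2$. The first relation gives $f=0$ a.e.\ on $\{\rho>0\}$. By (F2), $\nabla f=0$ a.e.\ on this set, contradicting the second relation.
\end{proof}

\begin{lemma}\label{Lobs}
Let $F\subset\Om$ be compact, $0<\gamma\le1$ and $\e>0$. There is $C_\e=C(\Om,\alpha,F,\gamma,\e)$ with the following property. Let $\rho\colon\Om\to[0,1]$ be measurable with $\rho\ge\gamma$ on $\Om\setminus F$, let $\tau\in\R$, and put $k=(1+\tau^2)^{1/2}$. If $f,g_1,g_2\in L^2(\Om;\mathbb C)$ satisfy
\[
(\cA-\tau^2)f=g_1+\sqrt\rho\,g_2\quad\mbox{in }\mathcal D'(\Om),
\]
then
\begin{equation}\label{obs}
k\|f\|\le\e\|g_2\|+C_\e\big(\|g_1\|+k\|\sqrt\rho f\|\big).
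\end{equation}
\end{lemma}

\begin{proof}
Choose $\chi\in C_0^\infty(\Om;[0,1])$ equal to $1$ near $F$. Let $U=\operatorname{supp}\chi$, and choose $\tilde\chi\in C_0^\infty(\Om;[0,1])$ equal to $1$ near $U$. Put
\[
X=k\|f\|,\qquad Y=k\|\sqrt\rho f\|,\qquad R=\big\|\sqrt\rho\,(|\nabla f|+|f|)\big\|_{L^2(U)}.
\]
Constants $C$ below depend only on $\Om,\alpha,F,\gamma$.

\emph{Step 1.} By (F1) and $k\ge1$, we have $k^{-1}\|\tilde\chi f\|_{H^2}\le C(\|g_1\|+\|g_2\|+X)$. Lemma~\ref{Linterp}, applied to $\tilde\chi f$, therefore gives for every $\delta\in(0,1)$ a constant $C_\delta$ such that
\begin{equation}\label{Rbound}
R\le\delta\big(\|g_1\|+\|g_2\|+X\big)+C_\delta Y.
\end{equation}

\emph{Step 2.} We use Rellich's multiplier, adapted to the scaling of $\cA$:
\[
z(x)=\Big(x',\frac{2x_N}{2-\alpha}\Big),\qquad Mv=z\cdot\nabla v+\tfrac12(\Div z)v.
\]
For $v\in H^2$ with compact support in $\Om$, integration by parts gives $\re(v,Mv)=0$ and
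\[
\re(\cA v,Mv)=\sum_{j=1}^N\int_\Om\Big(A_{jj}\partial_jz_j-\tfrac12z\cdot\nabla A_{jj}\Big)|\partial_jv|^2\dd x=a(v).
\]
Take $v=\chi f$ and $G=(\cA-\tau^2)v$. Then $a(v)=\re(G,Mv)$ and $\tau^2\|v\|^2=a(v)-\re(G,v)$. Also $\|v\|_{H^1}^2\le Ca(v)$, since $v$ is supported in $U$. Hence
\begin{equation}\label{rellich}
\|\nabla v\|^2+k^2\|v\|^2\le C\int_U|G|\,(|\nabla v|+|v|)\dd x.
\end{equation}

\emph{Step 3.} The commutator $[\cA,\chi]$ is supported in $U\setminus F$, where $\rho\ge\gamma$. Therefore, on $U$,
\[
|G|\le|g_1|+\sqrt\rho\,|g_2|+C\rho\,(|\nabla f|+|f|).
\]
The right side of \eqref{rellich} is thus at most $C(\|g_1\|\|v\|_{H^1}+\|g_2\|R+R^2)$. We absorb $\|v\|_{H^1}$ by Young's inequality and use $k\|f-v\|\le\gamma^{-1/2}Y$. This yields
\[
X^2\le C\big(\|g_1\|^2+\|g_2\|R+R^2+Y^2\big)\le C\big(\|g_1\|^2+\delta\|g_2\|^2+\delta^{-1}R^2+Y^2\big).
\]
Inserting \eqref{Rbound}, we arrive at
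\[
X^2\le C\|g_1\|^2+C\delta\big(\|g_2\|^2+X^2\big)+C'_\delta Y^2.
\]
A sufficiently small $\delta$ gives \eqref{obs}.
\end{proof}

\begin{theorem}[Exact decay rate for large damping]\label{Trate}
Let $F\subset\Om$ be compact and $0<\gamma\le1$. There are $K_1$ and $C_1$, depending only on $\Om,\alpha,F,\gamma$, with the following property. If $K\ge K_1$, $0\le V\le K$ in $\Om$ and $V\ge\gamma K$ in $\Om\setminus F$, then $\sigma(V)$ is defined and
\[
e^{-\sigma(V)t}\le\|S_V(t)\|\le\Big(1+\frac{C_1}K\Big)e^{-\sigma(V)t}\qquad\mbox{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
For large $K$, Lemma~\ref{Lsigma} applies with $b=\gamma K\int_{\Om\setminus F}\phi_1^2$. It gives the lower bound, and $\sigma K\le B$ with $B=B(\Om,\alpha,F,\gamma)$. We may assume $\sigma\le1$. Put $\rho=V/K$. For a strong solution and $T>0$, set
\[
I^2=\int_0^T\|\xi\|^2\dd t,\qquad D^2=\int_0^T\!\!\int_\Om V\xi^2\dd x\dd t,\qquad Z=\max_{0\le t\le T}e^{\sigma t}\|\Phi(t)\|_\cH.
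\]
Since $r<1$, we have $\|\xi(t)\|\le\sqrt2Z$ on $[0,T]$. The last term in \eqref{lyap} is $6\sigma I^2-2D^2$, so we need a bound for $I$.

\emph{Step 1.} We pass from \eqref{obs} to a time-dependent estimate by a cutoff and the Fourier transform, as in \cite{BZ}. Take $\eta\in C_0^\infty((0,T);[0,1])$ equal to $1$ on $[1,T-1]$, with $\eta'$ and $\eta''$ bounded by an absolute constant. If $T\le2$, take $\eta=0$. The function $\xi$ solves \eqref{psi} in the sense of distributions. Hence $y=\eta\xi$ satisfies
\[
(\partial_{tt}+\cA)y=\partial_tp_1+q_1+\sqrt\rho\,(\partial_tp_2+q_2)\quad\mbox{in }\mathcal D'(\Om\times\R),
\]
where
\begin{align*}
p_1&=2(\eta'+\sigma\eta)\xi,&q_1&=-(\eta''+2\sigma\eta'+\sigma^2\eta)\xi,\\
p_2&=-K\sqrt\rho\,\eta\xi,&q_2&=K\sqrt\rho\,(\eta'+\sigma\eta)\xi.
\end{align*}
Write $\|\cdot\|_2$ for the norm of $L^2(\Om\times\R)$. With an absolute constant $\kappa$,
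\[
\|p_1\|_2+\|q_1\|_2\le\kappa(Z+\sigma I),\qquad\|p_2\|_2+\|q_2\|_2\le\kappa\sqrt KD,\qquad\|\sqrt\rho\,y\|_2\le D/\sqrt K.
\]
Take the Fourier transform in $t$, and apply \eqref{obs} to $f=\hat y(\tau)$ and $g_j=i\tau\hat p_j(\tau)+\hat q_j(\tau)$. Note that $\|g_j\|\le k(\|\hat p_j\|+\|\hat q_j\|)$. Divide by $k$ and use Plancherel's theorem. Since $I\le\|y\|_2+2Z$, we obtain
\begin{equation}\label{Ibound}
I\le C'_\e(Z+\sigma I)+\Big(\kappa\e+\frac{C_\e}K\Big)\sqrt KD,\qquad C'_\e=\kappa C_\e+2.
\end{equation}

\emph{Step 2.} Fix $\e$ by $96\kappa^2\e^2B=1$. Then take $K$ so large that $C'_\e B/K\le1/2$ and $C_\e/K\le\kappa\e$. Now \eqref{Ibound} gives $I\le2C'_\e Z+4\kappa\e\sqrt KD$, and so
\[
6\sigma I^2\le48(C'_\e)^2\sigma Z^2+192\kappa^2\e^2BD^2=C_2\sigma Z^2+2D^2,\qquad C_2=48(C'_\e)^2.
\]
By \eqref{lyap},
\[
(1-2r)e^{2\sigma T}\|\Phi(T)\|_\cH^2\le(1+2r+2r^2)\|\Phi(0)\|_\cH^2+C_2\sigma Z^2.
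\]
This holds for every $T$, and $Z$ is nondecreasing in $T$. Consequently,
\[
(1-2r-C_2\sigma)Z^2\le(1+2r+2r^2)\|\Phi(0)\|_\cH^2.
\]
Both $r$ and $\sigma$ are $O(1/K)$, and no constant depends on $T$. The upper bound follows.
\end{proof}

We now maximize $\sigma$. From here on,
\[
b=\min_{V\in\cS}\int_\Om V\phi_1^2\dd x,\qquad\mbox{so that }H\le b\le\beta.
\]

\begin{lemma}\label{Lreduced}
Assume $b>2\sqrt{\lambda_1}$. Then $\sigma$ has exactly one maximizer $V^*$ in $\cS$. Let $\sigma^*=\sigma(V^*)$, let $u$ be the ground state of $\ell_{\sigma^*,V^*}$, and put $h=\max\{H,\sigma^*\}$. Then $h<\beta$, formula \eqref{Vstar} holds for some $c>0$, and
\begin{equation}\label{volume}
|\{u<c\}|=\frac{\beta-h}{K-h}\,|\Om|.
\end{equation}
If $H\le\sigma^*$, then $c=\max_\Om u$. Finally, for every $V\in\cS$,
\begin{equation}\label{stab}
\int_\Om|V-V^*|\,|u^2-c^2|\dd x\le\frac{K^2}{\lambda_1}\big(\sigma^*-\sigma(V)\big).
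\end{equation}
\end{lemma}

\begin{proof}
A maximizer $V^*$ exists by Lemma~\ref{Lsigma} and the weak-star compactness of $\cS$. We have $\sigma^*<\sqrt{\lambda_1}<b\le\beta$, so $h<\beta$. The ground state solves
\begin{equation}\label{EL}
\cA u=\sigma^*(V^*-\sigma^*)u.
\end{equation}

\emph{Step 1.} Let $V\in\cS$ and $V_\e=V^*+\e(V-V^*)$ for $0<\e<1$. Let $u_\e$ be the ground state of $\ell_{\sigma^*,V_\e}$. Since $\sigma(V_\e)\le\sigma^*$, we have $\mu(\sigma^*,V_\e)\le0$. Hence
\[
0\le\ell_{\sigma^*,V^*}(u_\e)\le\e\sigma^*\int_\Om(V-V^*)u_\e^2\dd x.
\]
Thus $u_\e$ is a minimizing family for $\ell_{\sigma^*,V^*}$ as $\e\to0$. By Lemma~\ref{Lcompact} and the uniqueness of the ground state, $u_\e\to u$ in $L^2(\Om)$. We conclude that
\begin{equation}\label{VI}
\int_\Om(V-V^*)u^2\dd x\ge0\qquad\mbox{for all }V\in\cS.
\end{equation}

\emph{Step 2.} The sets $\{V^*>H\}$ and $\{V^*<K\}$ have positive measure. Let $c>0$ be the essential supremum of $u$ on the first. Then $u\ge c$ a.e.\ on the second, since otherwise moving a little damping from larger to smaller values of $u$ would contradict \eqref{VI}. So $c<\infty$, and
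\begin{equation}\label{bathtub}
V^*=K\mbox{ a.e.\ on }\{u<c\},\qquad V^*=H\mbox{ a.e.\ on }\{u>c\}.
\end{equation}
By (F1), (F2) and \eqref{EL}, we have $V^*=\sigma^*$ a.e.\ on $\{u=c\}$. If $H>\sigma^*$, this set is therefore null. If $H\le\sigma^*$, test \eqref{EL} with $(u-c)_+$, which is allowed by (F4):
\[
a\big((u-c)_+\big)=\sigma^*(H-\sigma^*)\int_\Om u\,(u-c)_+\dd x\le0.
\]
Hence $u\le c$ in this case. In both cases \eqref{Vstar} follows, and the integral constraint gives \eqref{volume}. In particular $\{u\ge c\}$ has positive measure, so $c=\max u$ when $H\le\sigma^*$.

\emph{Step 3.} Let $V\in\cS$ and $s=\sigma(V)\le\sigma^*$. Then
\begin{equation}\label{compare}
0\le\ell_{s,V}(u)=\ell_{s,V}(u)-\ell_{\sigma^*,V^*}(u)\le-s\int_\Om(V-V^*)u^2\dd x+K(\sigma^*-s).
\end{equation}
By \eqref{bathtub} and $\int(V-V^*)=0$, the last integral equals the left side of \eqref{stab}. As $s\ge\lambda_1/K$, this proves \eqref{stab}. If $s=\sigma^*$, then \eqref{VI} and \eqref{compare} give $\ell_{\sigma^*,V}(u)=0$, so $u$ is also the ground state for $V$. Then \eqref{EL} holds with $V$ in place of $V^*$. Since $u>0$, we get $V=V^*$.
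\end{proof}

The next lemma keeps the set $\{u\ge c\}$ away from the boundary, uniformly in the parameters. It is the only place where weak degeneracy and boundary regularity are used.

\begin{lemma}\label{Lboundary}
Let $0\le\alpha<1$, let $\Om$ be Lipschitz, and let $B,m>0$. There is a compact set $F\subset\Om$ with the following property. If $0<u\in H_0^1(\Om;w)$ solves $\cA u=qu$ with $|q|\le B$, and if $|\{u<c\}|\ge m$, then $\{u\ge c\}\subset F$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\zeta\in H_0^1(\Om;w)$ solve $\cA\zeta=1$. It is smooth in $\Om$ and positive by the maximum principle. We show that $\zeta(x)\to0$ as $x\to\partial\Om$. With $d=\sup_\Om x_N$, the function
\[
g=\frac{d\,x_N^{1-\alpha}}{1-\alpha}-\frac{x_N^{2-\alpha}}{2-\alpha}
\]
is nonnegative, satisfies $\cA g=1$, and belongs to $H^1(\Om;w)$ because $\alpha<1$. Testing $\cA(\zeta-g)=0$ with $(\zeta-g)_+$ gives $\zeta\le g$. So $\zeta$ is bounded and tends to $0$ as $x_N\to0$.

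Near a boundary point with $x_N>0$, the operator is uniformly elliptic and $\Om$ satisfies an exterior cone condition. Under these conditions, a bounded weak solution with bounded right side and zero boundary values near the point tends to $0$ there \cite[Theorem 8.27]{GT}. This proves the claim.

\emph{Step 2.} By Step 1 and Lemma~\ref{Lcompact}, there is a compact set $F_0\subset\Om$ such that $|\Om\setminus F_0|<m$, $B\zeta\le1$ on $\Om\setminus F_0$, and
\begin{equation}\label{tail}
\int_{\Om\setminus F_0}f^2\dd x\le\frac{a(f)}{2B}\qquad\mbox{for all }f\in H_0^1(\Om;w).
\end{equation}
Rescale $u$ and $c$ so that $\|u\|=1$. Then $a(u)\le B$, and hence $1/2\le\int_{F_0}u^2\le1$. By (F3) there are $c_1,c_2>0$, independent of $u$, with $c_1\le u\le c_2\zeta$ on $F_0$. The set $\{u<c\}$ meets $F_0$, so $c>c_1$.

The function $v=(u-c_2\zeta)_+\in H_0^1(\Om;w)$ vanishes on $F_0$. Using $B\zeta\le1$ outside $F_0$ and then \eqref{tail}, we obtain
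\[
a(v)=\int_\Om(qu-c_2)v\dd x\le B\int_\Om(u-c_2\zeta)v\dd x=B\|v\|^2\le\tfrac12a(v).
\]
Thus $u\le c_2\zeta$ in $\Om$. The set $F=\{\zeta\ge c_1/c_2\}$ is compact by Step 1 and contains $\{u\ge c\}$.
\end{proof}

We can now solve \eqref{prob}.

\begin{theorem}[The unique optimal potential]\label{Tmain}
Let $C_0>1$ and $0\le H<\beta<K$. Assume one of the following conditions.
\begin{itemize}
\item[\rm(A)] $0\le\alpha<1$, $\Om$ is Lipschitz, $\beta\ge\vartheta K$ for some $\vartheta\in(0,1)$, and $K\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $\Om,\alpha,\vartheta,C_0$.
\item[\rm(B)] $0\le\alpha<2$, $b\ge8\sqrt{\lambda_1}\max\{1,(C_0-1)^{-1}\}$ and $Hb\ge6\lambda_1$.
\end{itemize}
Then $b>2\sqrt{\lambda_1}$, and the potential $V^*$ of Lemma~\ref{Lreduced}, given by \eqref{Vstar}, is the unique maximizer in $\cS(H,K;\beta)$ of both $\omega$ and $\omega_0$. Moreover, $\omega(V^*)=\omega_0(V^*)=\sigma^*$ and
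\begin{equation}\label{twosided}
e^{-\sigma^*t}\le\|S_{V^*}(t)\|\le C_0e^{-\sigma^*t}\qquad\mbox{for all }t\ge0.
\end{equation}
Under {\rm(B)}, the potential $V^*$ is bang-bang.
\end{theorem}

For example, if $C_0\ge2$ and $H\ge8\sqrt{\lambda_1}$, then (B) holds for all $K$ and $\beta$.

\begin{proof}
\emph{Step 1.} Assume (B). By \eqref{sigmabound}, we have $3\sigma^*\le H$ and $4\sigma^*/\sqrt{\lambda_1}\le\min\{1,C_0-1\}$. Proposition~\ref{Plyap} and \eqref{upper} give \eqref{twosided}, and \eqref{Vstar} shows that $V^*$ is bang-bang.

\emph{Step 2.} Assume (A). Choose $\e_0>0$ with $|\{\phi_1^2<\e_0\}|\le\vartheta|\Om|/2$. Every $V\in\cS$ has integral at least $\vartheta K|\Om|/2$ over $\{\phi_1^2\ge\e_0\}$. Hence $b\ge b_0K$, where $b_0=\e_0\vartheta|\Om|/2$. For large $K_0$, Lemma~\ref{Lreduced} therefore applies, and
\begin{equation}\label{B}
\sigma^*K\le B:=2\lambda_1/b_0,\qquad\sigma^*\le\vartheta K/2.
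\end{equation}
If $H\ge\vartheta K/2$, then (B) holds once $K_0$ is large, and Step 1 gives \eqref{twosided}.

Suppose $H<\vartheta K/2$. Then \eqref{volume} gives $|\{u<c\}|\ge\vartheta|\Om|/2$, and the coefficient in \eqref{EL} satisfies $|\sigma^*(V^*-\sigma^*)|\le B$. Lemma~\ref{Lboundary} provides a compact set $F\supset\{u\ge c\}$ depending only on $\Om,\alpha,\vartheta$. Thus $V^*=K$ in $\Om\setminus F$. Let $K_1,C_1$ be the constants of Theorem~\ref{Trate} for this $F$ and $\gamma=1$, and require
\begin{equation}\label{K0}
K_0\ge\max\{K_1,\ C_1/(C_0-1)\}.
\end{equation}
That theorem then gives \eqref{twosided}.

\emph{Step 3.} By \eqref{twosided}, $\omega(V^*)=\omega_0(V^*)=\sigma^*$. For any other $V\in\cS$, \eqref{upper} and Lemma~\ref{Lreduced} give $\omega(V)\le\omega_0(V)\le\sigma(V)<\sigma^*$.
\end{proof}

\section{Characterization of the optimal potential}\label{S4}

Condition (A) does not involve $H$, so we can follow $V^*$ as $H$ ranges over $[0,\beta)$. Under (A), define
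\[
H_c=\max_{V\in\cS(0,K;\beta)}\sigma(V)\in(0,\beta).
\]
Its size is governed by the following extremal weighted eigenvalue, defined for $0<\theta<1$:
\[
\Lambda(\theta)=\sup_{\rho\in\cS(0,1;\theta)}\lambda(\rho),\qquad
\lambda(\rho)=\inf\Big\{a(f)\colon f\in H_0^1(\Om;w),\ \int_\Om\rho f^2\dd x=1\Big\}.
\]

\begin{theorem}[The bang-bang threshold]\label{Tthreshold}
Assume {\rm(A)}.
\begin{itemize}
\item[\rm(i)] If $H\ge H_c$, then $V^*=K\mathbf 1_{\{u<c\}}+H\mathbf 1_{\{u\ge c\}}$ is bang-bang.
\item[\rm(ii)] If $0\le H<H_c$, then $\sigma^*=H_c$, and $V^*$ does not depend on $H$. It equals $H_c$ on the set $P=\{u=\max u\}$ and $K$ elsewhere, and $|P|=\frac{K-\beta}{K-H_c}|\Om|>0$. In particular, no optimal potential is bang-bang.
\item[\rm(iii)] With $C=C(\Om,\alpha,\vartheta)$, we have $\lambda_1\le\Lambda(\beta/K)\le C$ and
\[
0\le H_c-\frac{\Lambda(\beta/K)}K\le\frac C{K^3}.
\]
\end{itemize}
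\end{theorem}

\begin{proof}
Since $\cS(H,K;\beta)\subset\cS(0,K;\beta)$, we always have $\sigma^*\le H_c$. So $H\ge H_c$ implies $\max\{H,\sigma^*\}=H$, which is (i).

By Lemma~\ref{Lreduced}, the maximizer for $H=0$ has the form described in (ii). It is bounded below by $H_c$, so it belongs to $\cS(H,K;\beta)$ for every $H<H_c$. It is therefore the maximizer in this smaller class as well, which proves (ii).

For (iii), let $V=K\rho\in\cS(0,K;\beta)$ and $s=\sigma(V)$. For every $f\in H_0^1(\Om;w)$,
\[
sK\int_\Om\rho f^2\dd x\le a(f)+s^2\|f\|^2\le(1+s^2/\lambda_1)\,a(f),
\]
and the first inequality is an equality for the ground state. Hence $\lambda(\rho)\le sK\le(1+H_c^2/\lambda_1)\lambda(\rho)$. Taking the supremum over $\rho$ gives
\[
\Lambda(\beta/K)\le KH_c\le(1+H_c^2/\lambda_1)\,\Lambda(\beta/K).
\]
It remains to use $KH_c\le B$ from \eqref{B}, and $\lambda(\rho)\ge\lambda_1$.
\end{proof}

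\begin{remark}
For $\Om=(0,1)$ and $\alpha=0$, case (ii) is explicit. By \eqref{EL}, $u$ is concave and $C^1$, and it is a quarter of a sine wave on each side of $P$. Thus $P=[d,1-d]$, where
\[
H_c(K-H_c)=\frac{\pi^2}{4d^2},\qquad2dK+(1-2d)H_c=\beta.
\]
\end{remark}

We turn to the choice of a damping region. For a measurable set $E\subset\Om$ with $|E|=\frac{\beta-H}{K-H}|\Om|$, write $V_E=H+(K-H)\mathbf 1_E$. These are exactly the bang-bang elements of $\cS$.

\begin{theorem}[Optimal damping regions]\label{Tsets}
Assume {\rm(A)}. Then
\[
\sup_E\omega(V_E)=\sup_E\omega_0(V_E)=\sigma^*.
\]
If $H\ge H_c$, both suprema are attained at $E=\{u<c\}$ and, up to null sets, only there. If $H<H_c$, neither is attained.

In particular, let $0\le\alpha<1$, let $\Om$ be Lipschitz, and fix $\theta\in(0,1)$. For all large $K$, the rate $\omega_0(K\mathbf 1_E)$ has no maximizer among measurable sets with $|E|=\theta|\Om|$.
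\end{theorem}

\begin{proof}
By Theorems~\ref{Tmain} and~\ref{Tthreshold}, we only need to find, for $H<H_c$, admissible sets $E_n$ with $\omega(V_{E_n})\to\sigma^*$. In this case $H<\sigma^*\le\vartheta K/2$. So $P$ is contained in the compact set $F$ from Step 2 of the proof of Theorem~\ref{Tmain}.

For each dyadic cube $Q$ of side $2^{-n}$, choose a subset of $P\cap Q$ of measure $\frac{H_c-H}{K-H}|P\cap Q|$. Let $E_n$ be the union of these subsets and $\Om\setminus P$. The functions $V_{E_n}-V^*$ are uniformly bounded and have zero integral over each $Q\cap\Om$. Hence $V_{E_n}\in\cS$ and $V_{E_n}\to V^*$ weak-star.

Since $V_{E_n}=K$ outside $F$, Theorem~\ref{Trate} and \eqref{K0} give $\omega(V_{E_n})=\omega_0(V_{E_n})=\sigma(V_{E_n})$. By Lemma~\ref{Lsigma}, this tends to $\sigma^*$. The last assertion is the case $H=0$, $\beta=\theta K$.
\end{proof}

Finally, we consider the finite-time problem of \cite[Section 4]{GYSZ}, which is to minimize $\|S_V(T)\|$ over $\cS$. We do not assume that this operator norm is attained.

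\begin{corollary}[Long-time limit of finite-time optimizers]\label{Cfinite}
Assume {\rm(A)} or {\rm(B)}. For every $T>0$,
\[
e^{-\sigma^*T}\le\inf_{V\in\cS}\|S_V(T)\|\le C_0e^{-\sigma^*T}.
\]
Let $V_T\in\cS$ satisfy $\|S_{V_T}(T)\|\le\|S_{V^*}(T)\|$, as every finite-time optimizer does. Then
\[
\int_\Om|V_T-V^*|\,|u^2-c^2|\dd x\le\frac{K^2\log C_0}{\lambda_1T},
\]
and $V_T\to V^*$ weak-star as $T\to+\infty$. If $V^*$ is bang-bang, then $V_T\to V^*$ in $L^1(\Om)$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{upper} and \eqref{twosided}. The same estimates give $e^{-\sigma(V_T)T}\le C_0e^{-\sigma^*T}$, that is, $\sigma^*-\sigma(V_T)\le T^{-1}\log C_0$. Now \eqref{stab} gives the integral bound. By Lemma~\ref{Lsigma}, every weak-star limit point of $V_T$ maximizes $\sigma$, and so equals $V^*$. If $V^*$ is bang-bang, then
\[
\|V_T-V^*\|_{L^1(\Om)}=\int_\Om(V_T-V^*)\big(\mathbf 1_{\{V^*=H\}}-\mathbf 1_{\{V^*=K\}}\big)\dd x\to0.\qedhere
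\]
\end{proof}

\section{Conclusion}

Under condition (A), the infinite-horizon design problem has a unique solution, which places the largest admissible damping in a neighborhood of the boundary. Elsewhere it equals the larger of $H$ and the optimal rate. Comparing these two numbers decides both the bang-bang property and the existence of an optimal damping region.

Some largeness of the damping is necessary for this description: if $K<2\sqrt{\lambda_1}$, then $\mu(s,V)>0$ for all $s\ge0$, and there is no real eigenvalue. We have not treated small or moderate damping, and the constant $K_0$ comes from compactness arguments and is not explicit. Also left open are the strongly degenerate case with $Hb<6\lambda_1$, and whether optimizers at a fixed finite time are exactly bang-bang.

\end{document}
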